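# DIVERGENCE OF THE FINITE PRECISION BICONJUGATE GRADIENT METHOD UNDER RANDOM ROUNDING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classical biconjugate gradient method (BICG) when every operation commits an independent relative error, uniform on $[-\epsilon,\epsilon]$, and inner products are summed pairwise. We start from a sparse, well-conditioned system on which exact BICG is well behaved, in a sense made precise below. We append one decoupled equation with a prescribed coefficient $\epsilon^{-1/m-o(1)}$, where $m\ge2$ is any fixed integer. We prove that, with probability tending to one as $\epsilon\to0$, the residual norm then comes to exceed any fixed power of $1/\epsilon$. For an explicit family of symmetric positive definite tridiagonal systems, this happens before convergence with probability arbitrarily close to one, although conjugate gradient converges in the same arithmetic. In this model, therefore, the amplification factors in residual bounds for BICG have no polynomial a priori bound.

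## 1. Introduction

The conjugate gradient method (CG) survives rounding errors. Greenbaum [7] showed that they act like a slight spreading of the eigenvalues. Convergence may be delayed, but it is guaranteed once the number of digits is a sufficiently large multiple of the logarithms of the condition number, the dimension and the iteration count (see also [11]).

For BICG, Tong and Ye [15] proved bounds of the form

$$\|r_j\|\le(1+K_j)\min_{\deg q\le j,\ q(0)=1}\|q(A+\delta A_j)r_0\|,\tag{1.1}$$

and Carson and Demmel [2] extended them to $s$-step BICG. The amplification factor $K_j$ depends on computed quantities. Both papers also give bounds for numerically dependent residuals, in order to explain why convergence persists in that case. This leaves a basic question. If exact BICG stays far from breakdown, and rounding errors are small and unbiased, must the amplification be moderate?

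In this work, we show that the answer is no. We use independent uniform rounding errors, pairwise summation, and $A=\mathrm{diag}(A_0,\lambda)$. The block $A_0$ satisfies conditions (R1)–(R3) below, which do not involve rounding errors, and $\lambda=\epsilon^{-1/m-o(1)}$ is given by (3.1). Thus the number of digits may be any fixed integer multiple $m\geq 2$ of $\log\mathrm{cond}(A)$, asymptotically. Theorem 5.3 shows that the residual exceeds $\epsilon^{-M}$ within $O(\log(1/\epsilon))$ iterations, for any fixed $M$ and with probability arbitrarily close to one. No inner product suffers serious cancellation in the meantime. Section 6 gives explicit positive definite examples.

The mechanism is as follows. The iteration repeatedly removes the component belonging to $\lambda$. Each removal multiplies that component of the residual by a number $P$, and that of the shadow residual by a number $Q$, both at rounding level. The two components then grow at the same rate until their *product* affects the inner products. Each such cycle therefore enlarges the residual component, relative to the rest, by $|P/Q|^{1/2}$. These factors do not average out, because $P$ and $Q$ are conserved quantities of the BICG recurrences. Rounding errors only move them along a slow random walk.

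Our results concern classical BICG, which is the standard-basis case of [2, §3.1]. They do not cover $s$-step polynomial bases or deterministic rounding.

## 2. Related work

We review the earlier analyses and the tools that we borrow, and then state the algorithm.

### 2.1. Finite precision Lanczos methods

The repeated return of converged eigenvectors was explained by Paige [12], and the effect of isolated large eigenvalues on CG was studied by van der Vorst [16]. Chen [3] gives a recent account of the theories of Paige and Greenbaum. Chen and Trogdon [4] proved forward stability of symmetric Lanczos for regular spectral distributions. Lemma 3.2 is an elementary two-sided statement in that spirit.

The two-sided process was analyzed by Bai [1] and by Paige, Panayotov and Zemke [13]. As in [2, 15], the bounds depend on the computed vectors or coefficients. Breakdown and near-breakdown are well known causes of failure, and they motivate look-ahead [6]. Greenbaum [8] showed that large intermediate iterates limit the attainable accuracy. We know of no earlier proof that random rounding errors alone cause divergence when the exact process is CG.

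### 2.2. Invariants and probabilistic tools

Recurrence (3.2) below is closely related to the discrete Neumann systems of Moser and Veselov [10] and Ragnisco [14]. Our invariant $F$ is an analogue of their Uhlenbeck integrals, and we verify it directly. For probabilistic rounding models, see [9].

Besides Hoeffding's inequality, we use two standard facts.

- By the Berry–Esseen theorem, if independent summands each lie within $B$ of their means and have total variance $V$, their sum falls in a given interval of length $l$ with probability $O((l+B)/\sqrt V)$.
- Suppose vector martingales $Y_i$ start at zero and have uniformly bounded increments. If $L^{-1}$ times their predictable covariation up to $\lfloor sL\rfloor$ tends in probability to $s\Sigma$ for each $s$, then $L^{-1/2}Y_{\lfloor sL\rfloor}$ converges in law to Brownian motion with covariance $\Sigma$ [5, Theorem 7.1.4].

### 2.3. BICG

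Norms are Euclidean, and $e_j$ is the $j$th coordinate vector.

**Algorithm 1.** BICG

1. $x_0=0$, $r_0=p_0=b$, $\tilde p_0=\tilde r_0$, $\rho_0=\tilde r_0^Tr_0$
2. **for** $j=0,1,\dots$ **do**
3. $\quad\sigma_j=\tilde p_j^T(Ap_j)$, $\ \alpha_j=\rho_j/\sigma_j$, $\ x_{j+1}=x_j+\alpha_jp_j$
4. $\quad r_{j+1}=r_j-\alpha_j(Ap_j)$, $\ \tilde r_{j+1}=\tilde r_j-\alpha_j(A^T\tilde p_j)$
5. $\quad\rho_{j+1}=\tilde r_{j+1}^Tr_{j+1}$, $\ \beta_{j+1}=\rho_{j+1}/\rho_j$
6. $\quad p_{j+1}=r_{j+1}+\beta_{j+1}p_j$, $\ \tilde p_{j+1}=\tilde r_{j+1}+\beta_{j+1}\tilde p_j$

The product $Ap_j$ is computed once. If a division by zero occurs, the iteration ends, and our statements refer to the iterates that exist.

## 3. BICG in finite precision

We now rewrite the computed iteration as a three-term recurrence and find its invariants. Each operation returns

$$\mathrm{fl}(a\circ b)=(a\circ b)(1+\delta),$$

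where the errors $\delta$ are independent and uniform on $[-\epsilon,\epsilon]$. The data are exact, and there is no overflow or underflow.

Fix an integer $m\ge2$, let $L=\log(1/\epsilon)$, and consider

$$A=\begin{bmatrix}A_0&0\\0&\lambda\end{bmatrix},\quad b=\begin{bmatrix}b_0\\1\end{bmatrix},\quad\tilde r_0=\begin{bmatrix}\tilde b_0\\1\end{bmatrix},\quad\lambda=\epsilon^{-1/m}e^{\log^2L}.\tag{3.1}$$

The real data $A_0,b_0,\tilde b_0$ have dimension $N$ and may depend on $\epsilon$. In an inner product, the first $N$ terms are summed pairwise and the last term is then added. For a fixed constant $C$, we assume:

**(R1)** $\|A_0\|,\|A_0^{-1}\|\le C$ and $N\le L^C$. Each row and column of $A_0$ has at most $C$ nonzeros. Also $\|b_0\|=\|\tilde b_0\|=1$ and $\tilde b_0^Tb_0>0$.

We let $\epsilon\to0$ and analyze $O(L)$ iterations. Implied constants depend only on fixed parameters. We write $\tilde O(x)$ for a quantity bounded by $L^{O(1)}|x|$, and

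$$x\approx x'\quad\text{means}\quad x=x'\bigl(1+\tilde O(\lambda^{-1/3})\bigr).$$

Note that $\epsilon=\lambda^{-m+o(1)}$.

### 3.1. A three-term recurrence

From now on, the symbols in Algorithm 1 denote computed quantities. Let $q_j=p_j/\rho_j$, $\tilde q_j=\tilde p_j/\rho_j$ and $d=\sqrt\lambda$. Superscripts $\circ$ and $\bullet$ denote the first $N$ entries and the last entry. Define

$$u_{2j}=(-1)^j\begin{bmatrix}r_j^\circ\\0\end{bmatrix},\quad u_{2j+1}=(-1)^j\begin{bmatrix}0\\q_j^\circ\end{bmatrix},\quad y_{2j}=(-1)^jr_j^\bullet,\quad y_{2j+1}=(-1)^jd\,q_j^\bullet.$$

Define $\tilde u_t,\tilde y_t$ likewise, except that $\tilde u_{2j+1}$ contains $A_0^T\tilde q_j^\circ$. All four sequences vanish at $t=-1$. Put

$$D=\begin{bmatrix}0&A_0\\I&0\end{bmatrix},\quad n_t=\tilde u_t^Tu_t,\quad w_t=y_t\tilde y_t,\quad\nu_t=n_t+w_t,\quad\Gamma_t=\frac{\|u_t\|\|\tilde u_t\|+|w_t|}{|\nu_t|}.$$

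The numbers $\rho_j$ and $\sigma_j/\rho_j^2$ are the computed values of $\nu_{2j}$ and $\nu_{2j+1}$. By *step* $t$ we mean lines 3–4 if $t$ is odd, and lines 5–6 (or line 1) if $t$ is even. Then

$$\begin{aligned}u_{t+1}+u_{t-1}&=Du_t/\nu_t+f_t,\\ y_{t+1}+y_{t-1}&=dy_t/\nu_t+\eta_t,\qquad\eta_t=a_t\,dy_t/\nu_t-c_ty_{t-1}.\end{aligned}\tag{3.2}$$

The shadow sequences satisfy the same equations with $D^T$ and errors $\tilde f_t,\tilde a_t,\tilde c_t$. If $\Gamma_t\le L$, the computed value of $\nu_t$ has relative error $O(\epsilon\Gamma_t\log L)$. Hence

$$a_t=O(\epsilon\Gamma_t\log L),\quad c_t=O(\epsilon),\quad\|f_t\|=O(\epsilon)\left(\frac{\Gamma_t\log L\,\|u_t\|}{|\nu_t|}+\|u_{t-1}\|\right).\tag{3.3}$$

Here and in Section 4, every estimate has a counterpart with the two sequences exchanged, which we use without stating it.

### 3.2. Two invariants

Let $G=(I-D^2/\lambda)^{-1}$. For $z=(u,\tilde u,y,\tilde y)$, write $w=y\tilde y$ and $\hat n=\tilde u^TGu$, and use primes for a second argument $z'$. Define the symmetric function

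$$F(z,z')=W\,\frac{y'\tilde y+\tilde y'y}{2d}-\frac{\hat nw'+\hat n'w+ww'}{\lambda},\qquad W=1+\frac{\tilde u^TDGu'+\tilde u'^TDGu}{\lambda}.\tag{3.4}$$

Set

$$g_t=y_{t+1}\tilde y_t/d,\qquad\tilde g_t=\tilde y_{t+1}y_t/d,\qquad J_t=g_t-\tilde g_t,\qquad F_t=F(z_t,z_{t+1}),$$

$$P_t=F_t+J_t/2,\qquad Q_t=F_t-J_t/2.$$

Thus $P_{-1}=Q_{-1}=0$. The next lemma shows that a step without rounding errors preserves $P$ and $Q$, whatever errors preceded it.

**Lemma 3.1.** *Let $k_t=\eta_t\tilde y_t/d$ and $\tilde k_t=\tilde\eta_ty_t/d$. Then*

$$J_t-J_{t-1}=k_t-\tilde k_t,\qquad F_t-F_{t-1}=\mathcal B_t\bigl(z_{t+1}-z_{t-1},\,(f_t,\tilde f_t,\eta_t,\tilde\eta_t)\bigr),$$

*where $\mathcal B_t$ is the symmetric bilinear form for which $\mathcal B_t(z',z')$ is the homogeneous quadratic part of $F(z_t,z')$.*

*Proof.* The first identity follows from (3.2). For the second, drop the index $t$ and let

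$$z^c=(Du,D^T\tilde u,dy,d\tilde y)/(2\nu).$$

At $z'=z^c$ we have $y'\tilde y+\tilde y'y=dw/\nu$. Since $D^2G/\lambda=G-I$, we also have $W=(\hat n+w)/\nu$ there. Consequently,

$$\frac{\partial F}{\partial y'}=\frac{W\tilde y}{2d}-\frac{(\hat n+w)\tilde y}{2d\nu}=0,\qquad\frac{\partial F}{\partial u'}=\frac{w\,\tilde u^TDG}{2\lambda\nu}-\frac{w\,\tilde u^TDG}{2\lambda\nu}=0.$$

The other two derivatives vanish in the same way. Hence $F(z_t,z')=F(z_t,z^c)+\mathcal B_t(z'-z^c,z'-z^c)$. By symmetry $F_{t-1}=F(z_t,z_{t-1})$, so

$$F_t-F_{t-1}=\mathcal B_t(z_{t+1}-z_{t-1},\ z_{t+1}+z_{t-1}-2z^c).$$

Now apply (3.2). ∎

In all our applications, the $u$'s and $g$'s will be $\tilde O(1)$, and the $f$'s and $k$'s will be $\tilde O(\epsilon)$. Writing $\Delta$ for the difference between times $t+1$ and $t-1$, the lemma then gives

$$F_t-F_{t-1}=-\frac{\hat n_t+w_t}{2\lambda}(\Delta y\,\tilde\eta_t+\Delta\tilde y\,\eta_t)+O\!\left(\frac{|w_t|}{\lambda}\right)\bigl(\|\Delta u\|\|\tilde f_t\|+\|\Delta\tilde u\|\|f_t\|\bigr)+\tilde O(\epsilon/\lambda).\tag{3.5}$$

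### 3.3. The leading block

Let $v_\tau,\tilde v_\tau$ be the sequences that exact BICG produces for $A_0,b_0,\tilde b_0$ alone:

$$v_{\tau+1}+v_{\tau-1}=Dv_\tau/\mu_\tau,\qquad\tilde v_{\tau+1}+\tilde v_{\tau-1}=D^T\tilde v_\tau/\mu_\tau,\qquad\mu_\tau=\tilde v_\tau^Tv_\tau.\tag{3.6}$$

These sequences are biorthogonal. We assume that they exist for $\tau\le L^2$ and satisfy two conditions in that range.

**(R2)** $\|v_\tau\|\|\tilde v_\tau\|\le C|\mu_\tau|$, and both $\|v_{\tau+1}\|\|\tilde v_\tau\|$ and $\|\tilde v_{\tau+1}\|\|v_\tau\|$ lie in $[1/C,C]$.

**(R3)** Suppose $h_{-1}=h_0=0$ and $h_{\tau+1}+h_{\tau-1}=Dh_\tau/\mu_\tau+f_\tau$, where $f_\tau$ occupies the same block as $v_{\tau+1}$ and $\|f_\tau\|\le\|v_{\tau+1}\|$. Then $\|h_\tau\|\le L^C\|v_\tau\|$. The same holds for $D^T$ and $\tilde v$.

Condition (R2) says that exact BICG is far from breakdown and from termination. Condition (R3) says that its linear recurrence, with the exact coefficients held fixed, amplifies perturbations at most polynomially. Examples are given in Section 6.

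**Lemma 3.2.** *Suppose two sequences have the initial values and block pattern of $v,\tilde v$. Suppose they satisfy (3.6), with their own inner products, up to errors $\tilde O(\lambda^{-1/3})\|v_{\tau+1}\|$ and $\tilde O(\lambda^{-1/3})\|\tilde v_{\tau+1}\|$. Then their relative deviations from $v_\tau,\tilde v_\tau$ are $\tilde O(\lambda^{-1/3})$.*

*Proof.* Let $h,\tilde h$ be the deviations, and let $\Delta_0=o(1)$ bound their relative sizes so far. Put $\kappa_\tau=(\tilde v_\tau^Th_\tau+\tilde h_\tau^Tv_\tau)/\mu_\tau$. By (R2),

$$h_{\tau+1}+h_{\tau-1}=Dh_\tau/\mu_\tau-\kappa_\tau(v_{\tau+1}+v_{\tau-1})+f_\tau,$$

where $f_\tau$ has relative size $\tilde O(\lambda^{-1/3}+\Delta_0^2)$. Write $h=h'+h''$, where $h'$ is the response to $f$, and split $\tilde h$ likewise. By (R3), the relative sizes of $h',\tilde h'$, and their contribution $\kappa'_\tau$ to $\kappa_\tau$, are $\tilde O(\lambda^{-1/3}+\Delta_0^2)$.

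The vector $h''_\tau$ is a combination of $v_0,\dots,v_\tau$, and $\tilde h''_\tau$ is the same combination of $\tilde v_0,\dots,\tilde v_\tau$. The last coefficient $s_\tau$ satisfies $s_{\tau+1}=s_\tau-\kappa_\tau$. Biorthogonality gives $\kappa_\tau=\kappa'_\tau+2s_\tau$, so

$$s_{\tau+1}=-s_\tau-\kappa'_\tau.$$

Thus $\kappa_\tau=\tilde O(\lambda^{-1/3}+\Delta_0^2)$. By (R3), the next relative deviation obeys a bound of the same form, and induction completes the proof. ∎

### 3.4. Scaling

For positive $c,\tilde c$, multiply $(u_t,y_t)$ by $c$ for even $t$ and by $1/\tilde c$ for odd $t$. Multiply the shadow quantities by $\tilde c$ and $1/c$, respectively, and scale $v,\tilde v$ in the same way. This preserves (3.2), (3.3), (3.6), $P_t$, $Q_t$ and $w_t/n_t$. We may therefore assume $\|v_\tau\|=\|\tilde v_\tau\|=1$ at any one index. By (R2), the norms and the $|\mu|$'s are then of order one for any bounded number of neighboring indices.

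## 4. The cycles of the iteration

This section is deterministic. Let $t_0=0$, and let $t_{i+1}$ be the first $t>t_i+3$ with $|w_t|\ge\lambda^{-2/3}|n_t|$. *Cycle* $i$ consists of steps $t_i,\dots,t_{i+1}-1$. Define

$$\tau_i=t_i-2i,\qquad\omega_i=\frac{w_{t_i}}{n_{t_i}},\qquad\chi_i=\frac{1+|\omega_i|}{|1+\omega_i|},\qquad\zeta_i=(\zeta_i^{(1)},\zeta_i^{(2)})=\frac{(P_{t_i+2},Q_{t_i+2})}{\epsilon}.$$

The cycle is *good* if $\chi_i\le L^{1/8}$ and both entries of $\zeta_i$ have modulus in $[L^{-22},L]$.

Form the *reduced sequences* from $u,\tilde u$ by deleting, for each $i$, the terms $t_i+1$ and $t_i+2$ and reversing the sign of all later terms. Time $t_i$ then occupies position $\tau_i$. Within cycle $i$ we scale so that $\|v_{\tau_i}\|=\|\tilde v_{\tau_i}\|=1$.

Cycle $i$ *starts properly* if the reduced sequences satisfy the hypothesis of Lemma 3.2 up to position $\tau_i$ and, with $t=t_i$,

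$$\lambda^{-2/3}\le|\omega_i|=O(\lambda^{1/3}),\quad y_{t-1}=O(y_t/d),\quad\tilde y_{t-1}=O(\tilde y_t/d),\quad|P_{t-1}|,|Q_{t-1}|\le2\epsilon L.\tag{4.1}$$

Cycle $0$ starts properly. We first show that the opening steps of a cycle merely delay the leading block.

**Lemma 4.1.** *Suppose cycle $i$ starts properly and $\chi_i\le L^{1/8}$. Let $t=t_i$, write $n,w,\nu$ for $n_t,w_t,\nu_t$, and put $\psi=w/\nu$. Then*

$$y_{t+1}\approx dy_t/\nu,\qquad y_{t+2}\approx n/\tilde y_t,\qquad y_{t+3}\approx n_{t+3}y_{t+2}/d,\tag{4.2}$$

$$u_{t+2}=-u_t+\tilde O(\lambda^{-1/3}),\qquad-u_{t+3}+u_{t-1}=Du_t/n+\tilde O(\lambda^{-1/3}).\tag{4.3}$$

*Moreover, $\Gamma_t,\Gamma_{t+2}=O(\chi_i)$ and $\Gamma_{t+1}=O(1)$. Up to $\tilde O(\epsilon\lambda^{-1/3})$, the three steps change $P$ by*

$$\begin{aligned}&\text{step }t:&&-\psi\tilde a_t,\\&\text{step }t+1:&&\psi(a_{t+1}-\psi c_{t+1})-(1-\psi)(\tilde a_{t+1}-\psi\tilde c_{t+1})+O(\epsilon|\psi(1-\psi)|),\\&\text{step }t+2:&&(1-\psi)(a_{t+2}-c_{t+2}).\end{aligned}\tag{4.4}$$

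*The changes in $Q$ are obtained by exchanging the two sequences. All these changes are $O(\epsilon\chi_i^2\log L)$.*

*Proof.* By Lemma 3.2, $|n|$ is of order one and $u_{t-1},u_t=O(1)$. Hence $\Gamma_t=O(\chi_i)$ and $u_{t+1}=O(\chi_i)$. From (3.2) and (4.1),

$$y_{t+1}=\frac{dy_t}{\nu}\bigl(1+\tilde O(|\nu|/\lambda+\epsilon)\bigr).$$

Thus $w_{t+1}\approx\lambda w/\nu^2$, whose modulus is at least a constant times $\lambda^{1/3}$. Since $n_{t+1}=\tilde O(1)$, we obtain $\Gamma_{t+1}=O(1)$ and the first part of (4.3). We also obtain

$$y_{t+2}\tilde y_t=\nu\left(1+\tilde O\!\left(\frac{|\nu|}{\lambda}+\frac{\nu^2}{\lambda|w|}+\epsilon\right)\right)-w(1+O(\epsilon))=n+\tilde O(\lambda^{-1/3}).$$

It follows that $w_{t+2}\approx n^2/w$, $\nu_{t+2}\approx n\nu/w$ and $\Gamma_{t+2}=O(\chi_i)$. In particular,

$$1/\nu+1/\nu_{t+2}=1/n+\tilde O(\lambda^{-1/3}).$$

Substituting this in (3.2) proves the second part of (4.3). By Lemma 3.2, $|n_{t+3}|$ is of order one. Also $dy_{t+2}/\nu_{t+2}\approx y_{t+1}$, so

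$$y_{t+3}=\tilde O(\lambda^{-1/3})\,dy_{t+2}/\nu_{t+2}.\tag{4.5}$$

We now apply (3.5), using $g_{t-1}=O(w/\lambda)$, $g_t\approx\psi$ and $g_{t+1}\approx1-\psi$. Up to $\tilde O(\epsilon\lambda^{-1/3})$, we have the following values.

| step | $k$ | first term of (3.5) |
|---|---|---|
| $t$ | $\psi a_t$ | $-(k+\tilde k)/2$ |
| $t+1$ | $a_{t+1}-\psi c_{t+1}$ | $(\psi-\tfrac12)(k+\tilde k)$ |
| $t+2$ | $(1-\psi)(a_{t+2}-c_{t+2})$ | $(k+\tilde k)/2$ |

The second term of (3.5) is $\tilde O(\epsilon\lambda^{-1/3})$ at steps $t$ and $t+2$. At step $t+1$ we have $\Delta u=O(1)$ and $f_{t+1}=O(\epsilon)$, so it is $O(\epsilon|w|/\nu^2)=O(\epsilon|\psi(1-\psi)|)$. Adding $(k-\tilde k)/2$ gives (4.4). The bound on the changes follows from (3.3) and $|\psi|,|1-\psi|\le\chi_i$.

It remains to sharpen (4.5). Write $g,\tilde g$ for $g_{t+2},\tilde g_{t+2}$. By (3.4),

$$P_{t+2}=g+\frac{W-1}{2}(g+\tilde g)-\frac{\hat n_{t+2}+w_{t+2}}{w_{t+2}}\,g\tilde g-\frac{\hat n_{t+3}w_{t+2}}{\lambda}.$$

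Here $W-1=O(1/\lambda)$, and the third term is $\tilde O(\lambda^{-1/3})g$ by (4.5). The last term has modulus at least a constant times $\lambda^{-4/3}$, whereas $|P_{t+2}|\le\lambda^{-2+o(1)}$. Together with the equation for $Q_{t+2}$, this gives $g\approx\tilde g\approx n_{t+3}w_{t+2}/\lambda$, which completes (4.2). ∎

The invariants also determine the size at which the last component returns.

**Lemma 4.2.** *Suppose cycle $i$ starts properly and is good. Then it has $O(1)$ steps, and cycle $i+1$ starts properly. After its first three steps, $\Gamma=O(1)$, and $P,Q$ change by $\tilde O(\epsilon\lambda^{-1/3})$. Moreover,*

$$y_{t_{i+1}}\approx\epsilon\zeta_i^{(1)}y_{t_i}\prod_{\tau=\tau_i}^{\tau_{i+1}-1}\frac d{\mu_\tau},\qquad\tilde y_{t_{i+1}}\approx\epsilon\zeta_i^{(2)}\tilde y_{t_i}\prod_{\tau=\tau_i}^{\tau_{i+1}-1}\frac d{\mu_\tau}.\tag{4.6}$$

*Proof.* Write $t=t_i$, $t'=t_{i+1}$ and $(P,Q)=\epsilon\zeta_i$. Consider $t+3\le p<t'$, at first with $p\le t+2m+3$. By (4.2) and the definition of $t'$, we have $w_p=O(\lambda^{-1/3})$. Inductively, using (4.3), the reduced sequences continue to satisfy the hypothesis of Lemma 3.2. Thus $|n_p|,|n_{p+1}|$ are of order one, $\nu_p\approx n_p$, and $\Gamma_p=O(1)$.

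Since $g_{p-1}\tilde g_{p-1}=w_{p-1}w_p/\lambda$, we have

$$|g_{p-1}|+|\tilde g_{p-1}|\le|w_p|+|w_{p-1}|/\lambda+|J_{p-1}|=O(\lambda^{-1/3}).$$

Therefore $(|y_p|+|y_{p-1}|/d)(|\tilde y_p|+|\tilde y_{p-1}|/d)=O(\lambda^{-1/3})$. By Lemma 3.1 and (3.5), step $p$ changes the invariants by $\tilde O(\epsilon\lambda^{-1/3})$. Because the cycle is good, $P_p\approx P$ and $Q_p\approx Q$.

Next we factor $F_p$. Let $\kappa=1+O(1/\lambda)$ solve $\kappa+(\hat n_p+w_p)\hat n_{p+1}/(\lambda\kappa)=W$. Set

$$\gamma_p=\frac{\hat n_{p+1}}{d\kappa},\quad\gamma'_p=\frac{\hat n_p+w_p}{d\kappa},\quad y_p^+=y_{p+1}-\gamma_py_p,\quad y_p^-=y_p-\gamma'_py_{p+1},$$

and define $\tilde y_p^\pm$ with the same coefficients. Expanding gives

$$2dF_p=\kappa(y_p^+\tilde y_p^-+\tilde y_p^+y_p^-),\qquad(1-\gamma_p\gamma'_p)\,dJ_p=y_p^+\tilde y_p^--\tilde y_p^+y_p^-.$$

Consequently,

$$y_p^+\tilde y_p^-\approx dP,\qquad\tilde y_p^+y_p^-\approx dQ.\tag{4.7}$$

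The inverse change of variables is

$$y_p=\frac{y_p^-+\gamma'_py_p^+}{1-\gamma_p\gamma'_p},\qquad y_{p+1}=\frac{y_p^++\gamma_py_p^-}{1-\gamma_p\gamma'_p}.\tag{4.8}$$

We claim that, for $p\ge t+4$ and for both sequences,

$$y_p^+\approx(d/n_p)y_{p-1}^+,\qquad y_p^-\approx(n_p/d)y_{p-1}^-.\tag{4.9}$$

By (4.7), the ratios $|y^+/y^-|$ and $|\tilde y^+/\tilde y^-|$ agree within a factor $L^{O(1)}$. So at time $p-1$, one of two cases holds for both sequences.

- If $y^-=\tilde O(y^+)$, then $y_p\approx y_{p-1}^+$ and $y_{p-1}=\tilde O(y_{p-1}^+)$. Equation (3.2) gives the first relation in (4.9).
- If $y^+=\tilde O(y^-)$, then $y_{p-1}\approx y_{p-1}^-$ and $y_p=\tilde O(y_{p-1}^-)$. Since $\gamma'_pd/\nu_p=1+O(1/\lambda)$, equation (3.2) gives $y_p^-=O(1/\lambda)y_p+(1+c_p)\gamma'_py_{p-1}$. This is the second relation.

In either case, (4.7) supplies the remaining relation.

By (4.2) and (3.2), $y_{t+4}=\tilde O(\lambda^{-1/3})dy_{t+3}$, so $y_{t+3}^-\approx y_{t+3}$. Hence

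$$y_{t+3}^+\approx\frac{dP}{\tilde y_{t+3}}\approx Py_t\,\frac d{n_t}\,\frac d{n_{t+3}}.\tag{4.10}$$

Thus $|y_{t+3}^+\tilde y_{t+3}^+|$ lies between $\lambda^{4/3-2m-o(1)}$ and $\lambda^{7/3-2m+o(1)}$. By (4.9), this product grows by a factor of order $\lambda$ per step, while $y_p^-\tilde y_p^-=O(\lambda^{-1/3})$. By (4.7) and (4.8),

$$w_{p+1}=(1+O(1/\lambda))\,y_p^+\tilde y_p^++O(\lambda^{-4/3}).$$

It follows that $t+5\le t'\le t+2m+3$ and $|\omega_{i+1}|=O(\lambda^{1/3})$.

At $p=t'-1$, we have $y_p^-/y_p^+\approx dQ/(y_p^+\tilde y_p^+)=o(1/d)$, because $m\ge2$. Hence $y_{t'}\approx y_{t'-1}^+$ and $y_{t'-1}=(1+o(1))n_{t'-1}y_{t'}/d$. This proves (4.1) for cycle $i+1$, with constants that depend only on $C$ and $m$ and so do not grow with $i$. Finally, (4.9), (4.10) and Lemma 3.2 give (4.6). ∎

## 5. Lower bounds on the residual

We now show that the cycles are good with high probability, and we follow the walk $\zeta_i$. Fix $T>0$ and consider the first $\lceil TL\rceil$ cycles. Put

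$$\Lambda=\log\lambda,\qquad\vartheta=2m\log^2L,\qquad H=\Lambda/\vartheta,\qquad\varphi(\zeta)=\log|\zeta^{(1)}\zeta^{(2)}|,$$

$$\Omega_i(\tau)=\sum_{l<i}(\varphi(\zeta_l)-2L)+\tau\Lambda-\log|\mu_\tau|-2\sum_{l<\tau}\log|\mu_l|.$$

Suppose that all cycles before $i$ are good. Then (4.6) gives $\log|\omega_i|=\Omega_i(\tau_i)+\tilde O(\lambda^{-1/3})$. Let $\Phi_{i,h}=\Omega_i(2mi-h)$. Since $|\mu_\tau\mu_{\tau+1}|$ is of order one,

$$\Phi_{i,h}-\Phi_{i,h+1}=\Lambda+O(1),\qquad\Phi_{i+1,h}-\Phi_{i,h}=\vartheta+\varphi(\zeta_i)+O(1),\tag{5.1}$$

where the $O(1)$ terms are deterministic.

We say that cycle $i$ belongs to *lap* $h$ if $\Phi_{i,h}>20\log L$ and $\Phi_{i,h+1}<-20\log L$. Otherwise it is *resonant*. Cycle $0$ is resonant, with $\chi_0=1$ by (R1).

Good cycles have $\varphi(\zeta_i)=O(\log L)=o(\vartheta)$. So, while cycles remain good, laps $0,1,2,\dots$ occur in order, each complete lap has $(1+o(1))H$ cycles, and at most one resonant cycle separates consecutive laps. There are $O(\log^2L)$ laps in all.

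By (4.1), a cycle in lap $h$ has $\tau_i=2mi-h$ or $2mi-h-1$. A resonant cycle with $|\Phi_{i,h}|\le20\log L$ has $\tau_i=2mi-h$. In particular,

$$\tau_i=2mi+O(\log^2L),\qquad t_i=2(m+1)i+O(\log^2L).\tag{5.2}$$

### 5.1. The increments of the walk

In lap $h$, the number $\psi$ is within $O(L^{-20})$ of $0$ or $1$, and $\chi_i=O(1)$. There are then two consecutive steps $p,p+1$ in which $|n|=O(L^{-20})|w|$. They begin at $p=t_i$ if $|\omega_i|>1$, and at $p=t_i+1$ otherwise. In both cases $p\equiv h\pmod2$. By (4.4),

$$\epsilon(\zeta_i-\zeta_{i-1})=(a_{p+1}-c_{p+1}-\tilde a_p,\ \ \tilde a_{p+1}-\tilde c_{p+1}-a_p)+O(\epsilon L^{-19}).$$

We name the errors that affect the last entry, using tildes for the shadow recurrence.

- In an odd step, $\delta_1,\dots,\delta_6$ belong to the product $\lambda p^\bullet$, the last product in $\sigma$, the last addition in $\sigma$, the division, the multiplication by $\alpha$, and the subtraction.
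- In an even step, $\delta_7,\dots,\delta_{11}$ belong to the last product in $\rho$, the last addition in $\rho$, the division, the multiplication by $\beta$, and the addition.

Put $\delta_o=\delta_4-\delta_2-\delta_3$ and $\delta_e=\delta_7+\delta_8$. In steps $p$ and $p+1$, up to $O(\epsilon L^{-19})$, we have the following values.

| | odd step | even step |
|---|---|---|
| $a$ | $\delta_o+\delta_5+\delta_6$ | $\delta_{11}-\delta_e$ |
| $\tilde a$ | $\delta_o+\tilde\delta_1-\delta_1+\tilde\delta_5+\tilde\delta_6$ | $\tilde\delta_{11}-\delta_e$ |
| $c$ | $\delta_6$ | $\delta_9+\delta_{10}+\delta_{11}$ |
| $\tilde c$ | $\tilde\delta_6$ | $\delta_9+\tilde\delta_{10}+\tilde\delta_{11}$ |

Therefore $\zeta_i-\zeta_{i-1}=\xi_i+O(L^{-19})$, where

$$\epsilon\xi_i=\begin{cases}(\delta_o+\delta_e)(1,1)+(\delta_5-\tilde\delta_{11},\ \tilde\delta_1-\delta_1+\tilde\delta_5-\delta_{11}),&h\text{ even},\\-(\delta_o+\delta_e+\delta_9)(1,1)-(\delta_{10}+\tilde\delta_1-\delta_1+\tilde\delta_5+\tilde\delta_6,\ \tilde\delta_{10}+\delta_5+\delta_6),&h\text{ odd}.\end{cases}\tag{5.3}$$

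These errors are independent of everything before the cycle. Conditionally on that past, $\xi_i$ is bounded and centered, and its projections on unit vectors have uniformly bounded densities. Its covariance is

$$\frac13\begin{bmatrix}7&5\\5&9\end{bmatrix}\quad(h\text{ even}),\qquad\frac13\begin{bmatrix}11&6\\6&9\end{bmatrix}\quad(h\text{ odd}).\tag{5.4}$$

**Lemma 5.1.** *With probability tending to one, the first $\lceil TL\rceil$ cycles are good.*

*Proof.* First consider a resonant cycle that starts properly and has $\chi_i\le L^{1/8}$. It changes $\zeta$ by $O(L^{1/4}\log L)$, and $|1-\psi|\ge L^{-20}/3$. In the last line of (4.4), $a-c$ equals $\delta_5$ or $-\delta_{10}$, plus a function of other errors, plus $\tilde O(\epsilon^2)$. Hence $|\zeta_i^{(1)}|<L^{-22}$ has conditional probability $O(L^{-2})$. The same holds for $\zeta_i^{(2)}$.

Now suppose lap $h$ begins at cycle $i_0$, all earlier cycles are good, and $\|\zeta_{i_0-1}\|\le\sqrt L\log^4L$. Condition on the past. Renumber the increments (5.3) of this lap as $\xi_1,\xi_2,\dots$, and continue them after the lap, or after a cycle that is not good, by independent copies. This gives an i.i.d. sequence. Put

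$$\bar\zeta_l=\zeta_{i_0-1}+\xi_1+\dots+\xi_l.$$

Let $\bar\Phi_l$ be the value of $\Phi_{i_0+l,h+1}$ obtained from (5.1) with $\bar\zeta$ in place of $\zeta$.

By the density bound and Hoeffding's inequality, with probability $1-O(1/L)$ the following holds for all $1\le l\le2H$:

$$|\bar\zeta_l^{(1)}|,|\bar\zeta_l^{(2)}|\ge L^{-2},\qquad\|\bar\zeta_l-\bar\zeta_0\|\le\sqrt L\log L.\tag{5.5}$$

On this event, all cycles of the lap are good. The actual and barred values of $\zeta$ differ by $O(L^{-18})$. Those of $\Phi$ differ by $O(L^{-15})$, up to and including the first cycle after the lap.

If that cycle is resonant, we must bound its $\chi$. It suffices to show that $|\bar\Phi_l|>L^{-1/9}$ for all $l\le2H$, since this gives $\chi=O(L^{1/9})$. For $l<H/2$, this follows from (5.5) and $\bar\Phi_0=-\Lambda+O(\vartheta)$.

For the remaining indices, pair the increments as $(\xi_{2l-1},\xi_{2l})$, $l\le H/4$, and set

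$$X_l=\tfrac12\bigl[\varphi(\bar\zeta_{2l-2}+\xi_{2l-1})-\varphi(\bar\zeta_{2l-2}+\xi_{2l})\bigr].$$

Exchanging the members of pair $l$ reverses the sign of $X_l$ and changes only one position of the walk. Call $l$ *usable* if $L^{-0.51}\le|X_l|\le L^{-1/5}$.

By Berry–Esseen, an entry of $\bar\zeta_{2l-2}$ has modulus below $L^{1/4}$ with probability $O(L^{1/4}/\sqrt l)$. Outside this event, and when $\|\bar\zeta_{2l-2}\|\le2\sqrt L\log^4L$,

$$X_l=\tfrac12\nabla\varphi\cdot(\xi_{2l-1}-\xi_{2l})+O(\|\nabla\varphi\|^2),\qquad\frac1{2\sqrt L\log^4L}\le\|\nabla\varphi\|\le2L^{-1/4}.$$

By the density bound, the expected fraction of unusable indices is $O(L^{-0.009})$. Thus, with probability $1-O(L^{-0.009})$, at least half are usable. We can then select, by a fixed rule depending only on the $|X_l|$, a set $I$ of usable indices with

$$L^{-0.03}\le\sum_{l\in I}X_l^2\le1.$$

Condition on the unordered pairs, on the order of the pairs outside $I$, and on all later increments. Then $S=\sum_{l\in I}X_l$ has independent fair signs, and $\bar\Phi_l=S+C_l$ for $l\ge H/2$, with $C_l$ fixed. We may assume $C_{l+1}-C_l\ge\vartheta/2$, since otherwise (5.5) fails.

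By Hoeffding's inequality, $|S|\le\vartheta/8$ except with probability $O(1/L)$. In that case at most one index, fixed by the conditioning, can have $|\bar\Phi_l|\le L^{-1/9}$. By Berry–Esseen, this has probability

$$O\bigl((L^{-1/9}+L^{-1/5})L^{0.015}\bigr)=O(L^{-0.09}).$$

Each lap, together with the following resonant cycle, therefore fails with probability $O(L^{-0.009})$. Otherwise it moves $\zeta$ by $O(\sqrt L\log L)$. Since there are $O(\log^2L)$ laps, the assumed bound on $\|\zeta\|$ persists, and a union bound finishes the proof. ∎

### 5.2. The limiting process

Let $B_1,B_2$ be standard Brownian motions with correlation $11/18$. Define

$$Z(s)=\int_0^s\log\left|\frac{B_1(s')}{B_2(s')}\right|ds',\qquad\ell_i=\sum_{l<i}\log\left|\frac{\zeta_l^{(1)}}{\zeta_l^{(2)}}\right|.$$

By (4.6), $|y_{t_i}/\tilde y_{t_i}|\approx e^{\ell_i}$ in the original scaling.

**Lemma 5.2.** *The process $L^{-1}\ell_{\lfloor sL\rfloor}$ converges in law to $Z(s)$, uniformly on $[0,T]$.*

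*Proof.* Let $Y_i$ be the sum of the increments (5.3) over those nonresonant cycles up to $i$ whose predecessors are all good. This is a martingale with bounded increments. When all cycles are good, $\|\zeta_i-Y_i\|\le L^{1/3}$.

The laps have asymptotically equal lengths $o(L)$, so the two covariances (5.4) occur equally often in the limit. Their average has diagonal entries $3$ and correlation $11/18$. By Lemma 5.1 and the martingale limit theorem, $\zeta_{\lfloor sL\rfloor}/\sqrt{3L}$ converges in law to $(B_1,B_2)$.

We must still control the singularity of the logarithm. For $x\ge1$, let $f$ be the convex function with $f(0)=f'(0)=0$ whose second derivative is the indicator of $[-x-11,x+11]$. The entries of $\xi$ have modulus at most $11$. So each increment $\xi$ taken from $|Y^{(1)}|\le x$ raises $f(Y^{(1)})$ by at least $1$ in conditional expectation, and no increment lowers it. Since $\mathbb Ef(Y_i^{(1)})=O(x\sqrt L)$, the expected number of such increments is $O(x\sqrt L)$.

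On the event that all cycles are good, it follows that the expected number of $i$ with $|\zeta_i^{(1)}|\le x$ is $O(x\sqrt L)$ for $x\ge L^{1/3}$. On this event we also have $|\zeta_i^{(1)}|\ge L^{-22}$. Integrating with respect to $dx/x$ gives, for fixed $c>0$,

$$\mathbb E\left[\mathbf 1_{\rm good}\,\frac1L\sum_i\log^+\frac{c\sqrt L}{|\zeta_i^{(1)}|}\right]=O(c)+O(L^{-1/6}\log L).$$

The second entry satisfies the same estimate, and the corresponding Brownian integrals have mean $O(c)$. With $\log|\cdot|$ replaced by $\log\max(|\cdot|,c)$, the integral is a continuous functional of the path. Letting $\epsilon\to0$ and then $c\to0$ proves the lemma. ∎

These lemmas lead to our main theorem. Fix $\theta\in(0,1)$ such that $|\mu_{2j}|\ge\theta^{2j}/C$ for $2j\le L^2$. Such a $\theta$ exists by (R2), and it bounds the convergence rate of exact BICG on the leading block.

**Theorem 5.3.** *Apply Algorithm 1 to (3.1), with the rounding model and summation order of Section 3, and assume (R1)–(R3). Fix $M,T>0$ and let $n=\lfloor TL\rfloor$. With probability at least $\pi-o(1)$ as $\epsilon\to0$, all of the following hold:*

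1. *For $j\le n$, $\ |\tilde r_j|^T|r_j|\le L|\tilde r_j^Tr_j|$ and $|\tilde p_j|^T|A||p_j|\le L|\tilde p_j^TAp_j|$.*
2. *$\max_{j\le n}\|r_j\|\ge\epsilon^{-M}$.*
3. *$\|b-Ax_j\|\ge\epsilon^{-M}$ for every $j$ with $n\le j\le1/\epsilon$.*

*Here*

$$\pi=\mathbb P\left(\max_{0\le s\le T/(m+1)}\Bigl[\tfrac12Z(s)-ms\log(1/\theta)\Bigr]>M+2\right).\tag{5.6}$$

*The number $\pi$ is positive, is independent of $\epsilon$, and tends to one as $T\to\infty$.*

*Proof.* In good cycles $\Gamma_t=O(L^{1/8})$. So statement 1 holds with probability tending to one.

By Lemma 4.1, one of the times $t_i,t_i+1,t_i+2$ is even and has $|w|$ bounded below by a constant, in the scaling of cycle $i$. Indeed, $w_{t_i+1}$ is large and $w_{t_i}w_{t_i+2}\approx n_{t_i}^2$. Call this time $2j_i$. By (4.2), the ratio $y/\tilde y$ is approximately the same at all three times. Undoing the scaling, and using $|y|^2=|w||y/\tilde y|$ and (5.2), we obtain

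$$\log|r_{j_i}^\bullet|\ge\tfrac12\ell_i-mi\log(1/\theta)-o(L),\qquad j_i=(m+1)i+o(L).$$

By Lemma 5.2, the limit inferior of the probability that

$$\max_{j\le n}|r_j^\bullet|\ge R:=\epsilon^{-M-2-c}\tag{5.7}$$

is at least a quantity tending to $\pi$ as $c\downarrow0$. This gives statement 2.

On the event (5.7), the residual update shows that $\lambda|\alpha_{j_*}p_{j_*}^\bullet|\ge R/(3n)$ for some $j_*<n$. Take the first such index. It does not depend on the errors made in updating $x$, since these never feed back into the iteration.

Condition on all errors except the one in the product $\alpha_{j_*}p_{j_*}^\bullet$ used to update $x$. For $j_*<j\le1/\epsilon$, the last entry of $b-Ax_j$ is an affine function of this error. Its slope has modulus at least

$$(1-\epsilon)^{1/\epsilon}R/(3n)\ge R/(9n).$$

The entry therefore has modulus below $\epsilon^{-M}$ with probability at most $9n\epsilon^{-M-1}/R$. Summing over $j$ gives $9n\epsilon^c=o(1)$, which proves statement 3.

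Finally, we show that $\mathbb P(Z(1)>R')>0$ for every $R'$. With positive probability, $Z(1/2)$ and both $B$'s at time $1/2$ are bounded by a constant, and $B_1(1/2)>1$. From there, with positive probability, $B_2$ stays bounded on $[1/2,1]$, while $B_1$ stays above $1/2$ and is as large as we please on $[3/4,1]$.

Since $Z(s)$ has the law of $sZ(1)$, it follows that $\pi>0$. Brownian scaling is ergodic, so the sequence $Z(2^l)/2^l$, $l\in\mathbb Z$, is stationary and ergodic. It is therefore almost surely unbounded above in both directions. Letting $l\to+\infty$ shows that $\pi\to1$ as $T\to\infty$. ∎

In particular, if $n/L\to\infty$, then $\max_{j\le n}\|r_j\|\ge\epsilon^{-M}$ with probability tending to one. The minimum in (1.1) is at most $\|r_0\|=\sqrt2$, whatever $\delta A_j$ may be. Hence no bound of that form, with $K_j$ polynomial in $j$, $N$, $\mathrm{cond}(A)$ and $1/\epsilon$, holds for all $j$ with probability bounded away from zero on these problems.

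## 6. The positive definite case

We now verify the hypotheses for an explicit family and show that divergence can precede convergence. Fix $\theta\in(0,1)$, let $N=\lceil L^2\rceil$, and let $E$ be lower bidiagonal with diagonal entries $1$ and subdiagonal entries $\theta$. Take

$$A_0=EE^T=\begin{bmatrix}1&\theta&&\\\theta&1+\theta^2&\ddots&\\&\ddots&\ddots&\theta\\&&\theta&1+\theta^2\end{bmatrix},\qquad b_0=\tilde b_0=e_1.\tag{6.1}$$

The eigenvalues of $A_0$ lie in $[(1-\theta)^2,(1+\theta)^2]$. The matrix $A$ in (3.1) is symmetric positive definite with $\mathrm{cond}(A)=\epsilon^{-1/m-o(1)}$, and exact BICG on it is CG.

**Theorem 6.1.** *The family (6.1) satisfies (R1)–(R3). Fix $a>0$ and $m\ge2$, and run Algorithm 1 on (3.1), (6.1) in the model of Section 3. With probability at least $\pi_\theta-o(1)$,*

$$\|b-Ax_j\|>\epsilon^a\quad\text{for every }j\le1/\epsilon,$$

*and the true residual is at least $1/\epsilon$ for all such $j$ after the first $O(L)$. Here $\pi_\theta>0$ is independent of $\epsilon$, and $\pi_\theta\to1$ as $\theta\to1$.*

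*Proof.* For exact BICG on the leading block, induction gives

$$\alpha_j=1,\qquad\beta_{j+1}=\theta^2,\qquad r_j=E^Tp_j=(-\theta)^je_{j+1}.$$

Thus $\mu_{2j}=\theta^{2j}$ and $\mu_{2j+1}=\theta^{-2j}$, and (R1) and (R2) follow.

At an eigenvalue $z$ of $A_0$, the fixed recurrence acts on $(r,p)$ through the matrix

$$\begin{bmatrix}1&-z\\1&\theta^2-z\end{bmatrix}.$$

Its determinant is $\theta^2$ and its trace lies in $[-2\theta,2\theta]$. Both eigenvalues therefore have modulus $\theta$, and its $l$th power has norm $O((l+1)\theta^l)$. Since $A_0$ is symmetric, this proves (R3).

Relative errors preserve zeros, so $x_j^\circ$ is supported on the first $j$ entries. For $j<N$, let $g=\sum_{l=0}^j(-\theta)^{-l}e_{l+1}$. Then $E^Tg$ is a multiple of $e_{j+1}$, so $g^TA_0x_j^\circ=0$. Since $g^Te_1=1$,

$$\|b-Ax_j\|\ge1/\|g\|\ge\sqrt{1-\theta^2}\,\theta^j.$$

Choose $T=a/(2\log(1/\theta))$. For small $\epsilon$, this lower bound exceeds $\epsilon^a$ for all $j\le TL$. Theorem 5.3 with $M=1$ covers the remaining iterations. By scaling, its probability satisfies

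$$\pi_\theta\ge\mathbb P\left(\frac{T}{2(m+1)}\max_{s\le1}Z(s)>3+\frac a2\right)>0.$$

The maximum is almost surely positive, by the last paragraph of the preceding proof with $l\to-\infty$. As $\theta\to1$ we have $T\to\infty$, so $\pi_\theta\to1$. ∎

The same lemmas show that the failure is caused by carrying two sequences.

**Theorem 6.2.** *Apply CG to (3.1), (6.1) in the same model. For fixed $T$, with probability tending to one,*

$$\|b-Ax_j\|\le\epsilon^{-1/m}\bigl(\theta^{mj/(m+1)}+\epsilon\bigr)\quad\text{for all }j\le TL.$$

*Proof.* CG is Algorithm 1 with each shadow error equal to its counterpart. Section 4 applies unchanged, with $P=Q$, $\omega_i>0$ and $\chi_i=1$. Each increment (5.3) remains centered and contains an independent uniform summand. Thus the proof of Lemma 5.1 applies, with the estimate of $\chi$ omitted.

In the scaling of a good cycle, $u_t=O(1)$ and $w_t=O(\lambda)$. Undoing the scaling and using (5.2) gives

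$$\|r_j\|\le\lambda^{1/2+o(1)}\theta^{mj/(m+1)}.$$

Each diagonal block of $A$ has condition number $O(1)$. Treating the blocks separately, one iteration changes the gap $b-Ax_j-r_j$ by

$$O(\epsilon)\bigl(1+\|r_j\|+\|r_{j+1}\|+\|b-Ax_j-r_j\|\bigr).$$

The gap is therefore at most $\epsilon\lambda^{1/2+o(1)}$ for $j\le TL$. Since $\lambda^{1/2+o(1)}\le\epsilon^{-1/m}$, the result follows. ∎

### 6.1. Comments

With deterministic rounding, a symmetric matrix and $\tilde r_0=r_0$, an implementation may round both recurrences identically. It then performs CG. In our model, multiplying $\tilde r_0$ by a constant leaves $r_j$ and $x_j$ unchanged. Theorem 6.1 therefore holds equally for $\tilde r_0=b/3$, a choice for which that coincidence is not expected.

Statement 1 of Theorem 5.3 shows that the inner products are computed with relative error $\tilde O(\epsilon)$. The normwise quantity $|\rho_j|/(\|r_j\|\|\tilde r_j\|)$ can still become tiny, but as a consequence of the imbalance between the two sequences.

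The factor $e^{\log^2L}$ in $\lambda$ serves only to make the phases in (5.1) advance monotonically. The decoupling of the last equation is used more seriously, since it keeps the errors in that component proportional to the component itself. It remains open what happens when a large eigenvalue is strongly coupled to the rest of the matrix, and when the iteration uses $s$-step polynomial bases.

## REFERENCES

[1] Z. Bai, *Error analysis of the Lanczos algorithm for the nonsymmetric eigenvalue problem*, Math. Comp., 62 (1994).

[2] E. Carson and J. Demmel, *Analysis of the finite precision s-step biconjugate gradient method*, Tech. Report, EECS Dept., U.C. Berkeley, 2014.

[3] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[4] T. Chen and T. Trogdon, *Stability of the Lanczos algorithm on matrices with regular spectral distributions*, Linear Algebra Appl., 682 (2024).

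[5] S. Ethier and T. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[6] R. Freund, M. Gutknecht, and N. Nachtigal, *An implementation of the look-ahead Lanczos algorithm for non-Hermitian matrices*, SIAM J. Sci. Comput., 14 (1993).

[7] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989).

[8] A. Greenbaum, *Estimating the attainable accuracy of recursively computed residual methods*, SIAM J. Matrix Anal. Appl., 18 (1997).

[9] N. Higham and T. Mary, *A new approach to probabilistic rounding error analysis*, SIAM J. Sci. Comput., 41 (2019).

[10] J. Moser and A. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, Comm. Math. Phys., 139 (1991).

[11] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, Proc. SODA, 2018; arXiv:1708.07788.

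[12] C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980).

[13] C. Paige, I. Panayotov, and J.-P. Zemke, *An augmented analysis of the perturbed two-sided Lanczos tridiagonalization process*, Linear Algebra Appl., 447 (2014).

[14] O. Ragnisco, *A discrete Neumann system*, Phys. Lett. A, 167 (1992).

[15] C. Tong and Q. Ye, *Analysis of the finite precision bi-conjugate gradient algorithm for nonsymmetric linear systems*, Math. Comp., 69 (2000).

[16] H. van der Vorst, *The convergence behaviour of preconditioned CG and CG-S in the presence of rounding errors*, in Preconditioned Conjugate Gradient Methods, Lecture Notes in Math. 1457, Springer, 1990.
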